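\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mask}{\texttt{[MASK]}}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{How Do Transformers Align Languages That Share No Words?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked language models trained on several languages give translations similar representations. This happens without parallel text, and even when the vocabularies are disjoint. It was observed soon after multilingual BERT appeared, and the explanations offered have rested on ablation experiments. We prove that the training objective, with weight decay, can force this alignment by itself. Consider a one-layer transformer with uniform attention, tied embeddings and one softmax over two disjoint vocabularies, trained on two languages that agree up to an unknown renaming of words. For almost every language, as weight decay vanishes, \emph{every} global minimizer gives translations the same embedding up to a single language offset. The result holds at every sufficiently large width and for any ratio of corpus sizes, and it is stable when the languages only approximately agree. The trained value matrix is essential: when it is frozen, the optimal embeddings of symmetric topic models are exactly orthogonal across languages. For networks of any depth with a shared prediction head and a separate softmax for each language, we prove alignment up to the symmetries of that head.
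\end{abstract}

\section{INTRODUCTION}

Multilingual BERT \citep{devlin} is trained on monolingual documents, and no term in its loss compares one language with another. Its representations are nevertheless aligned well enough that a classifier fitted in one language works in others. \citet{pires} suggested that word pieces common to several languages, such as numerals, act as anchors. Later experiments showed that anchors are not needed. Alignment survives when the vocabularies are made disjoint, for example by training on English together with a copy of English in which every token has been renamed \citep{karthikeyan,conneau,dufter}. This leaves a basic problem, whose empirical literature is reviewed by \citet{philippy}:
\begin{quote}
\emph{If two languages have no word and no document in common, why should training put them in the same subspace, and why should it match each word with its translation?}
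\end{quote}
A wide network has room to store the languages separately. A narrow one must overlap them, but overlap alone does not produce the correct dictionary. Existing identifiability theorems relate two representations only up to an unknown linear map or rotation \citep{roeder,ziyin}, and the problem is to explain why that map should be the identity. To our knowledge, this has not been proved for any language model.

We solve the problem for the model in which \citet{llr} studied how embeddings encode topics, and we use their method. With uniform attention, masked prediction is a convex regression on word frequencies, in which $\mask$ contributes one extra column. The loss determines only part of the weights, and vanishing weight decay chooses the rest. In their setting this choice yields one block for each topic. With two languages, the undetermined part consists of the blocks \emph{between} the languages. We show that weight decay fills these blocks with the dictionary, and that the $\mask$ column is what makes the dictionary unique.

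\section{OVERVIEW OF RESULTS}

\subsection{Translations receive the same embedding}

Our main result concerns a one-layer transformer that is never told which language it is reading.

\begin{theorem*}[Alignment, informal]
Train the embeddings and the value matrix on two renamed copies of a language, with small weight decay. For almost every language, each global minimizer satisfies
\[
\text{embedding of word $i$}\;\approx\; f_i\pm\delta .
\]
The sign indicates the language. The vectors $f_i$ are distinct, are common to both languages, and are orthogonal to $\delta$. In particular, the nearest foreign neighbor of each word is its translation.
\end{theorem*}

Three effects combine to give this result. First, the network spends one direction on recognizing the language. A logit gap $g$ along that direction costs order $g^{2/3}$ in squared norm, because it is a product of three trained factors. The marginal cost of the gap therefore tends to zero, and bounded interference between the languages becomes free. Second, once interference is free, the shared weights must be a cheapest solution for each language separately. This determines the covariance of each language's embeddings from the shared weights alone. Third, the covariance, the value matrix and the $\mask$ embedding together determine the embedding of every word. Section~\ref{sec:main} has the formal statements.

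\subsection{A frozen value matrix keeps languages apart}

\begin{theorem*}[Separation, informal]
If the value matrix is frozen to the identity, then on symmetric topic models the centered embeddings of the two languages are exactly orthogonal at every minimizer.
\end{theorem*}

On the same data, training the value matrix makes the two subspaces coincide. See Section~\ref{sec:frozen}.

\subsection{A shared head aligns networks of any depth}

A version of the second and third effects holds whatever the lower layers compute.

\begin{theorem*}[Deep networks, informal]
Train any network with a shared affine prediction head by next-word prediction, with weight decay, on renamed copies of a language. Normalize the output within each language. For almost every language, the output embeddings and final representations of translations agree at every global minimizer, up to an orthogonal symmetry of the head.
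\end{theorem*}

The possible symmetries can be computed from the weights of the head. See Section~\ref{sec:deep}.

\section{PROBLEM SETUP}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for standard basis vectors, and $\lse(z)=\log\sum_i e^{z_i}$. Fix a vocabulary size $V\ge2$ and a document length $N\ge2$. Let $\cH=\{z\in\R^V:\one^\top z=0\}$, and let $\Pi$ be the orthogonal projection onto $\cH$.

\subsection{Languages}

A \emph{language} is a distribution on $[V]^N$ that gives every document positive probability. The corpus mixes two languages $P_1,P_2$ in proportions $\rho_1,\rho_2>0$. They are written in the disjoint vocabularies $\{1\}\times[V]$ and $\{2\}\times[V]$.

We number the words so that $(1,i)$ and $(2,i)$ are translations. The network has no access to this numbering, since renumbering one vocabulary only permutes its embedding vectors.

\begin{assumption}[Comparable languages]\label{as:close}
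There is a language $P$ such that $\|P_\ell-P\|_1\le\eta$ for $\ell=1,2$.
\end{assumption}

The case $\eta=0$ is the experiment with a renamed copy of English. Positive $\eta$ allows the languages to differ. It also covers the empirical distributions of two large, independent samples from $P$.

Our running example is the \emph{disjoint topic model}, a case of Latent Dirichlet Allocation \citep{blei}. The $V=Tv$ words are divided into $T\ge2$ topics of size $v$. A document draws topic proportions from $\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_T)$. Each position then draws a topic from these proportions, and a uniform word from that topic.

\subsection{Network architecture}

Each position is independently replaced by $\mask$ with probability $p_m\in(0,1)$. We summarize a masked document by its frequency vector $x=(x_0,x_1,\dots,x_V)$. Here $x_0$ is the fraction of masked positions, and $x_i$ is the fraction showing word $i$.

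Following \citet{llr}, we use one layer with uniform attention and tied embeddings, without residual connections or normalization. The parameters are the word embeddings $E_1,E_2\in\R^{d\times V}$, the $\mask$ embedding $m\in\R^d$, and the value matrix $W\in\R^{d\times d}$. On a document in language $\ell$ the network computes
\begin{equation}\label{eq:model}
h=W\,[\,m,\;E_\ell\,]\,x,\qquad \text{logits}=(E_1^\top h,\;E_2^\top h)\in\R^{2V}.
\end{equation}

We split the embeddings into means and centered parts:
\[
\bar e_\ell=E_\ell\one/V,\qquad F_\ell=E_\ell\Pi,\qquad \delta=(\bar e_1-\bar e_2)/2 .
\]

\subsection{Training objective}

Let $L$ be the expected cross-entropy, summed over the masked positions, with one softmax over all $2V$ words. The objective is
\begin{equation}\label{eq:objective}
J_\lambda=L+\lambda\left(\|E_1\|^2+\|E_2\|^2+\|m\|^2+\|W\|^2\right),\qquad\lambda>0 .
\end{equation}
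It is continuous and coercive, so global minimizers exist.

\subsection{The monolingual predictor}

For a language $P$, let $q_P(x,i)$ be the expected number of masked positions that hide word $i$ and belong to a document with frequency vector $x$. Consider the logistic regression
\begin{equation}\label{eq:mono}
\cL_P(Z)=\sum_{x,i}q_P(x,i)\,\big[\lse(Zx)-(Zx)_i\big],\qquad Z\in\R^{V\times(V+1)},\quad \Pi Z=Z .
\end{equation}
It has a unique minimizer (Lemma~\ref{lem:mono}), which we write as
\[
Z_P=[\,b_P,\;M_P+y_P\one^\top\,],\qquad b_P,y_P\in\cH,\qquad M_P=\Pi M_P\Pi .
\]
The vector $b_P$ is the $\mask$ column. The matrix $M_P$ records how visible words predict hidden ones. When $N=2$, $b_P$ is the centered vector of log word frequencies, and $M_P$ is twice the centered matrix of pointwise mutual information.

\begin{definition}[Rigid language]
Let $\cK_P\subseteq\cH$ be the smallest subspace that contains $b_P$ and is invariant under $M_P$ and $M_P^\top$. The language is \emph{rigid} if $\cK_P$ contains the ranges of $M_P$ and $M_P^\top$. It is \emph{fully rigid} if $\cK_P=\cH$.
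\end{definition}

Some condition of this kind is unavoidable. If exchanging two words leaves $P$ unchanged, no method can determine which of them translates which.

\section{TRANSLATIONS RECEIVE THE SAME EMBEDDING}\label{sec:main}

\subsection{The limit of the optimal weights}

A \emph{target} is a pair $\cT=(M,b)$ with $M=\Pi M\Pi$ and $b\in\cH$. We write $\cT_P=(M_P,b_P)$. A triple $(F,m,W)$ \emph{realizes} $\cT$ if
\[
F\one=0,\qquad F^\top WF=M,\qquad F^\top Wm=b .
\]
The \emph{reduced problem} for two targets is
\begin{equation}\label{eq:reduced}
R(\cT_1,\cT_2)=\min\Big\{\|F_1\|^2+\|F_2\|^2+\|m\|^2+\|W\|^2:\ (F_\ell,m,W)\text{ realizes }\cT_\ell\text{ for }\ell=1,2\Big\}.
\end{equation}
It places no constraint on the cross-language blocks $F_1^\top WF_2$ and $F_2^\top WF_1$.

When $\delta\ne0$, put $u=\delta/\|\delta\|$ and $W'=W-(u^\top Wu)\,uu^\top$.

\begin{theorem}[Limit of the optimal weights]\label{thm:limit}
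Let $P_1,P_2$ be any two languages and let $d\ge2V$. For each $\lambda>0$ choose any global minimizer of $J_\lambda$. As $\lambda\to0$:
\begin{enumerate}
\item $\bar e_1+\bar e_2\to0$, $\;\|\delta\|=\Theta\big(\log^{1/3}(1/\lambda)\big)$, and $F_\ell^\top\delta\to0$.
\item The tuple $(F_1,F_2,m,W')$ stays bounded, and each of its limit points solves the reduced problem for $(\cT_{P_1},\cT_{P_2})$.
\item $(W-W')F_\ell\to0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:limit} contains the proof. Neither the width $d$ nor the proportions $\rho_\ell$ affect the value of the reduced problem.

\subsection{Optimal embeddings for comparable languages}

\begin{theorem}[Alignment]\label{thm:align}
For every language $P$ there are constants $C,\eta_0>0$, independent of $d$ and $\rho_\ell$, with the following property. Suppose Assumption~\ref{as:close} holds with $0\le\eta\le\eta_0$, let $d\ge2V$, and choose any global minimizers of $J_\lambda$. Then, with limits taken as $\lambda\to0$:
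\begin{enumerate}
\item \textbf{(Common covariance.)} $\limsup\|F_1F_1^\top-F_2F_2^\top\|\le C\eta^{1/3}$.
\item \textbf{(Common embeddings.)} If $P$ is rigid and $\Pi_\cK$ is the orthogonal projection onto $\cK_P$, then
\[
\limsup\Big(\|F_1-F_2\|+\|WF_1-WF_2\|+\|F_\ell(I-\Pi_\cK)\|\Big)\le C\eta^{1/3},
\]
and $\liminf\|F_\ell z\|\ge\|z\|/C$ for every $z\in\cK_P$.
\item \textbf{(Dictionary.)} If $P$ is fully rigid and $\lambda$ is small enough, then for every $i$ the unique column of $E_2$ nearest to $E_1e_i$ is $E_2e_i$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:align}. For renamed copies we have $\eta=0$, and the alignment is exact in the limit.

\begin{remark}[Zero-shot transfer]
An unmasked document in language $\ell$ with word frequencies $p$ has representation $h=W\bar e_\ell+WF_\ell p$. For rigid $P$ and $\eta=0$, a document and its translation therefore have the same limiting representation once each language's mean is subtracted. Any fixed Lipschitz classifier of these centered representations has the same limiting outputs in both languages.
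\end{remark}

\subsection{Almost every language is rigid}

\begin{proposition}[Rigidity is generic]\label{prop:generic}
Fix $N\ge2$ and $p_m\in(0,1)$.
\begin{enumerate}
\item Lebesgue-almost every language is fully rigid.
\item For almost every $\alpha\in(0,\infty)^T$, the disjoint topic model is rigid, and $\cK_P$ consists of the vectors in $\cH$ that are constant on each topic.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:generic} for the proof. For two copies of a topic model as in part 2, Theorem~\ref{thm:align} says that $F_1e_i-F_2e_j\to0$ exactly when $i$ and $j$ belong to the same topic.

\begin{remark}[Rigidity is the exact condition for the reduced problem]
The reduced problem for $(\cT_P,\cT_P)$ always has a solution of the form $(F,F,m,W)$, by Lemma~\ref{lem:cost}. The reflection $O=2\Pi_\cK-I$ commutes with $M_P$ and fixes $b_P$, so $(F,FO,m,W)$ is also a solution. If $FO=F$, then $M_P=\Pi_\cK M_P\Pi_\cK$, which means that $P$ is rigid. So for every non-rigid language the reduced problem has a misaligned solution.
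\end{remark}

\section{A FROZEN VALUE MATRIX KEEPS LANGUAGES APART}\label{sec:frozen}

Within one language, embeddings can encode topics while $W$ is frozen to the identity \citep[Theorem~1]{llr}. Across languages, freezing $W$ reverses the outcome.

\begin{theorem}[Separation]\label{thm:frozen}
Freeze $W=I$ and let $d\ge2V+1$. Suppose that $P_1$ is invariant under a group of word permutations acting transitively on $[V]$. Then for every $\lambda>0$, every global minimizer of $J_\lambda$ over $(E_1,E_2,m)$ satisfies $F_1^\top F_2=0$.
\end{theorem}

For example, let $P_1=P_2=P$ be the disjoint topic model with all $\alpha_t$ equal. With $W$ frozen, the centered embeddings of the two languages span orthogonal subspaces. With $W$ trained, Theorem~\ref{thm:align} shows that they span the same subspace in the limit. That subspace is nonzero because $M_P\ne0$. Appendix~\ref{app:frozen} proves the theorem and this last fact.

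\section{A SHARED HEAD ALIGNS NETWORKS OF ANY DEPTH}\label{sec:deep}

We now allow trained attention, nonlinear layers, normalization and positional encodings, and we fix $\lambda>0$. In exchange, we untie the output embeddings and normalize the output within the language of the document.

There are $k\ge2$ renamed copies of one language, in equal proportions. In this section $x$ ranges over the finitely many inputs that occur in training. These are prefixes for next-word prediction, and masked documents with a marked position for masked prediction. Let $q(x,i)$ be the weight of input $x$ with label $i$. In language $\ell$ the network computes
\[
h_\ell(x)=B\,\phi(\theta,E_\ell;x)+c\in\R^d,\qquad\text{prediction}=\softmax\big(U_\ell^\top h_\ell(x)\big).
\]
The body $\phi$ is any function continuous in its parameters. The parameters $(\theta,B,c)$ are shared, while $(E_\ell,U_\ell)$ belong to language $\ell$.

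Let $L_\ell$ be the cross-entropy in language $\ell$. We minimize $\frac1k\sum_\ell L_\ell$ plus $\lambda$ times the squared norm of all parameters. This objective equals $\frac1k\sum_\ell G(\theta,B,c,E_\ell,U_\ell)$, where
\begin{equation}\label{eq:G}
G(\theta,B,c,E_\ell,U_\ell)=L_\ell+\lambda\big(\|\theta\|^2+\|B\|^2+\|c\|^2\big)+k\lambda\big(\|E_\ell\|^2+\|U_\ell\|^2\big)
\end{equation}
is the same monolingual function for every $\ell$.

\begin{assumption}[Unique monolingual predictions]\label{as:unique}
All global minimizers of $G$ make the same predictions.
\end{assumption}

The assumption does not ask for the weights to be unique.

\begin{theorem}[Alignment at any depth]\label{thm:deep}
Fix the architecture and $\lambda>0$.
\begin{enumerate}
\item For next-word prediction, Assumption~\ref{as:unique} holds for almost every language.
\item Under Assumption~\ref{as:unique}, take any global minimizer of the multilingual objective and put $S=(BB^\top+cc^\top)/k$. For each $\ell$ we have $U_\ell U_\ell^\top=S$, and there is an orthogonal map $Q_\ell$ of $\range S$ such that
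\[
U_\ell=Q_\ell U_1,\qquad h_\ell(x)=Q_\ell h_1(x)\ \text{ for all }x,\qquad Q_\ell S=SQ_\ell,\qquad Q_\ell c=c .
\]
\item If in addition $c,Sc,S^2c,\dots$ span $\range S$, then $U_\ell=U_1$ and $h_\ell=h_1$ for all $\ell$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:deep}.

\begin{remark}
Suppose the nonzero eigenvalues of $S$ are distinct. Then the languages can differ only by a sign on each principal axis, and that sign is $+1$ on every axis along which $c$ has a nonzero component. Both conditions can be checked from the shared head, without knowing the dictionary.
\end{remark}

\section{RELATED WORKS}

Most work on this problem is experimental. \citet{karthikeyan} found that lexical overlap matters little and depth matters a great deal. \citet{conneau} found that sharing the top layers is enough for transfer. \citet{artetxe} transferred a monolingual network to a new language by retraining only its embeddings. \citet{dufter} identified several contributing factors, including limited capacity, shared special tokens and comparable corpora. \citet{libovicky} and \citet{chang} observed that languages occupy similar subspaces after their means are removed.

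On the theoretical side, \citet{roeder} show that models making the same predictions have linearly related representations, under a diversity condition. \citet{ziyin} prove agreement up to rotation for a class of deep linear networks. Methods for unsupervised word translation estimate such a map in a separate step \citep{muse}. Theorem~\ref{thm:align} removes the unknown map. \citet{goldwasser} study when unsupervised translation is possible in principle, and \citet{zhao} study language-invariant representations learned from parallel text. \citet{liu} and \citet{cai} ask what masked prediction identifies about a single distribution.

Several ingredients of our proofs are known. The reduction to a regression on word frequencies, and the selection among its optima by vanishing weight decay, come from \citet{llr}. Weight decay on three or more linear factors is known to favor low rank \citep{dai}. Matrix completion with disconnected or block-diagonal observations is studied by \citet{bai} and \citet{shin}, and \citet{huang} use the bias of a factorized attention layer to explain out-of-context generalization. The balance identities in Appendices~\ref{app:align} and~\ref{app:deep} are of a standard kind \citep{kempf,arora}. Rigidity is a form of controllability \citep{kalman}, which has also been used for graph isomorphism \citep{godsil,aflalo}. Our contribution is to show that the joint softmax leaves the cross-language blocks free, that balance holds for each language separately, and that these facts force the correct dictionary.

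\section{DISCUSSION}

\subsection{Comparison with published experiments}

Theorems~\ref{thm:limit} and~\ref{thm:align} derive the observed decomposition of a representation into a language mean and a common part. They also give a precise role to the shared $\mask$ token, whose embedding anchors the vector $b_P$. Theorem~\ref{thm:deep} agrees with the finding that shared top layers suffice, since it allows every layer below the head to be language specific. The results also show that limited width is not necessary for alignment: weight decay produces it at arbitrarily large $d$. We have not run new experiments.

\subsection{What is not proved}

All our theorems describe global minimizers. We do not show that gradient descent finds them, and training without anchors does sometimes fail to align \citep{hua}. Theorems~\ref{thm:limit} and~\ref{thm:align} take $\lambda\to0$ with the languages fixed, and give no practical threshold for $\lambda$. They use uniform attention, and masking without random word replacement. For deep networks, the spanning condition in Theorem~\ref{thm:deep} is a condition on the trained head, and we have not shown that it holds generically.

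\section{CONCLUSION}

In a one-layer masked language model, weight decay, a trained value matrix and a shared $\mask$ token suffice to recover the dictionary between two comparable languages with disjoint vocabularies. A related argument constrains the last layer of a network of any depth. The main remaining questions are when gradient descent reaches the aligned optimum, and what the reduced problem predicts for languages that differ substantially.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{LEMMAS ON THE SETUP}

We often use the inputs with at most one visible word:
\[
x^0=e_0,\qquad x^j=\frac{(N-1)e_0+e_j}{N}\quad(j\in[V]).
\]
They form a basis of $\R^{V+1}$. Since $P$ has full support, $q_P(x^j,i)>0$ for all $0\le j\le V$ and all $i$.

\begin{lemma}[Monolingual optimum]\label{lem:mono}
On $\{Z:\Pi Z=Z\}$, the function $\cL_P$ is coercive and has positive definite Hessian. Its unique minimizer $Z_P$ is a real-analytic function of $P$.
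\end{lemma}

\begin{proof}
If all $q_i$ are positive, then $z\mapsto\sum_iq_i[\lse(z)-z_i]$ is coercive on $\cH$ and has positive definite Hessian there. The map $Z\mapsto(Zx^0,\dots,Zx^V)$ is a linear isomorphism onto $\cH^{V+1}$. So the terms of (\ref{eq:mono}) with these inputs already have both properties, and the remaining terms are nonnegative and convex. The coefficients $q_P$ are linear in $P$, so the analytic implicit function theorem gives the last claim.
\end{proof}

For a single language, define the cost and its minimum by
\[
r(F,m,W)=2\|F\|^2+\|m\|^2+\|W\|^2,\qquad r^*(\cT)=\min\{r(F,m,W):(F,m,W)\text{ realizes }\cT\}.
\]
The objective in (\ref{eq:reduced}) equals $\frac12 r(F_1,m,W)+\frac12r(F_2,m,W)$.

\begin{lemma}[The reduced problem]\label{lem:cost}
Let $d\ge2V-1$.
\begin{enumerate}
\item The minimum in (\ref{eq:reduced}) is attained and does not depend on $d$. At a minimizer, $W$ vanishes on the orthogonal complement of the span of $m$ and the columns of $F_1,F_2$.
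\item $|R(\cT_1,\cT_2)-R(\cT_1',\cT_2')|\le2V\,\|(\cT_1-\cT_1',\,\cT_2-\cT_2')\|^{2/3}$.
\item $R(\cT,\cT)=r^*(\cT)$, and this value is attained with $F_1=F_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $F_1,F_2$ with $F_\ell^\top F_\ell=\Pi$ and $F_1^\top F_2=0$. Choose a unit vector $m$ orthogonal to their columns, and put $W=\sum_\ell F_\ell(M_\ell F_\ell^\top+b_\ell m^\top)$. This point is feasible, with cost $2V-1+\|(\cT_1,\cT_2)\|^2$. The feasible set is closed, so the minimum is attained.

For any feasible point, let $\Lambda$ be the orthogonal projection onto the stated span, which has dimension at most $2V-1$. Replacing $W$ by $\Lambda W\Lambda$ preserves feasibility. It strictly lowers the cost unless $W=\Lambda W\Lambda$. The remaining claims follow.

(2) Multiplying all the variables by $t$ multiplies the targets by $t^3$ and the cost by $t^2$. Applying the construction in (1) to targets of norm one therefore gives $R(\cT_1,\cT_2)\le2V\|(\cT_1,\cT_2)\|^{2/3}$. Given two feasible points, stack their embeddings and take the block-diagonal sum of their value matrices. This adds the targets and adds the costs. Since $R$ does not depend on $d$, it is subadditive, and the inequality follows.

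(3) Each of the two terms $r(F_\ell,m,W)$ is at least $r^*(\cT)$. Equality holds when both languages use the same minimizer of $r$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:limit}: LIMIT OF THE OPTIMAL WEIGHTS}\label{app:limit}

Constants in this section may depend on everything except $\lambda$ and the parameter $g$ below. Put $\sigma_1=1$ and $\sigma_2=-1$, and abbreviate $M_{P_\ell},b_{P_\ell},y_{P_\ell}$ to $M_\ell,b_\ell,y_\ell$.

\paragraph{Step 1: separating word prediction from language recognition.}
For an input $x$ in language $\ell$, with $h$ as in (\ref{eq:model}), let
\[
\Delta_\ell(x)=\lse(E_\ell^\top h)-\lse(E_{3-\ell}^\top h),\qquad Z_\ell=F_\ell^\top W[\,m,\;E_\ell\,].
\]
The loss on the label $(\ell,i)$ is $\lse(Z_\ell x)-(Z_\ell x)_i+\log(1+e^{-\Delta_\ell(x)})$. Hence
\begin{equation}\label{eq:split}
L=\sum_\ell\rho_\ell\,\cL_{P_\ell}(Z_\ell)+L_0+L_{\rm leak}.
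\end{equation}
Here $L_0$ collects the logarithmic terms from fully masked documents, and $L_{\rm leak}\ge0$ collects them from documents with a visible word.

A fully masked document gives $h=Wm$ in both languages. Writing $\Delta_0=\Delta_1(x^0)=-\Delta_2(x^0)$, we have
\[
L_0=Np_m^N\big[\rho_1\log(1+e^{-\Delta_0})+\rho_2\log(1+e^{\Delta_0})\big].
\]
This is coercive in $\Delta_0$ and takes its minimum $L_0^*$ at $\Delta_0=\log(\rho_1/\rho_2)$. Put
\[
L^*=\sum_\ell\rho_\ell\,\cL_{P_\ell}(Z_{P_\ell})+L_0^*,\qquad R^*=R(\cT_{P_1},\cT_{P_2}),\qquad\kappa(g)=3(Vg)^{2/3}.
\]
By the arithmetic--geometric mean inequality, for $a,\omega>0$,
\begin{equation}\label{eq:amgm}
2Va^2+\omega^2\ge\kappa(a^2\omega),\qquad\text{with equality when }Va^2=\omega^2 .
\end{equation}

\paragraph{Step 2: a family of competitors.}
We show that there are a constant $C_1$ and a function $\epsilon(g)\to0$ such that, for all $g\ge1$ and $\lambda>0$,
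\begin{equation}\label{eq:upper}
\min J_\lambda\le L^*+C_1e^{-2g/N}+\lambda\big(\kappa(g)+R^*+\epsilon(g)\big).
\end{equation}
Choose $a,\omega>0$ with $a^2\omega=g$ and $Va^2=\omega^2$. Define $t$ by
\[
2t+\lse(b_1)-\lse(b_2)=\log(\rho_1/\rho_2).
\]
Fix a unit vector $u$. Since $d-1\ge2V-1$, there is a solution $(\hat F_1,\hat F_2,\hat m,\hat W)$ of the reduced problem inside $u^\perp$ for the targets
\[
\big(M_\ell-y_\ell y_\ell^\top/g,\;\; b_\ell-\sigma_\ell t\,y_\ell/g\big),\qquad\ell=1,2 .
\]
By Lemma~\ref{lem:cost}, its cost is $R^*+O(g^{-2/3})$. Set
\[
E_\ell=\hat F_\ell+\sigma_\ell\,u\Big(a\one+\frac{y_\ell}{a\omega}\Big)^{\!\top},\qquad m=\hat m+\frac{t}{a\omega}\,u,\qquad W=\hat W+\omega uu^\top .
\]
The squared norm of these parameters is
\[
\kappa(g)+R^*+O(g^{-2/3})+\frac{\|y_1\|^2+\|y_2\|^2+t^2}{(a\omega)^2},
\]
and $a\omega\to\infty$ as $g\to\infty$. Multiplying out gives, for $k,\ell\in\{1,2\}$,
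\begin{align*}
E_k^\top WE_\ell&=\hat F_k^\top\hat W\hat F_\ell+\sigma_k\sigma_\ell\big(g\one\one^\top+y_k\one^\top+\one y_\ell^\top+y_ky_\ell^\top/g\big),\\
E_k^\top Wm&=b_k+\sigma_kt\one .
\end{align*}
Thus $Z_\ell=Z_{P_\ell}$ and $L_0=L_0^*$ hold exactly. On an input $x$ in language $\ell$, every logit of language $k$ equals $\sigma_k\sigma_\ell\,g(1-x_0)+O(1)$. If some word is visible, then $1-x_0\ge1/N$, so $\Delta_\ell(x)\ge2g/N-O(1)$. Hence $L_{\rm leak}\le C_1e^{-2g/N}$, which proves (\ref{eq:upper}).

\paragraph{Step 3: a matching lower bound on the leak.}
From now on the parameters are the chosen minimizers of $J_\lambda$. Taking $g=N\log(1/\lambda)$ in (\ref{eq:upper}) gives
\begin{equation}\label{eq:excess}
J_\lambda-L^*=O\big(\lambda\log^{2/3}(1/\lambda)\big).
\end{equation}
By (\ref{eq:split}) and Lemma~\ref{lem:mono}, it follows that $Z_\ell\to Z_{P_\ell}$, that $\Delta_0$ is bounded, and that $L_{\rm leak}\to0$.

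Now let $g$ denote the number $\delta^\top W\delta$. On an input in language $\ell$,
\[
\lse(E_\ell^\top h)=\bar e_\ell^\top h+\lse(Z_\ell x),\qquad\lse(E_{3-\ell}^\top h)\ge\bar e_{3-\ell}^\top h .
\]
Since $Z_\ell$ is bounded, we obtain
\[
\Delta_\ell(x^j)\le\frac{2\sigma_\ell}{N}\,\delta^\top W\big((N-1)m+E_\ell e_j\big)+O(1)\qquad(j\in[V]).
\]
Average uniformly over $\ell$ and $j$. The terms containing $m$ cancel, and the right side averages to $2g/N+O(1)$. So some pair $(\ell,j)$ has $\Delta_\ell(x^j)\le2g/N+O(1)$. Each such input has a fixed positive weight in $L_{\rm leak}$, which tends to zero. Therefore $g\to\infty$, and for some constant $c_1>0$ and all small $\lambda$,
\begin{equation}\label{eq:leak}
L_{\rm leak}\ge c_1e^{-2g/N}.
\end{equation}

\paragraph{Step 4: the remaining weights have asymptotically minimal norm.}
Since $g>0$, we have $\delta\ne0$. Put
\[
a=\|\delta\|,\qquad u=\delta/a,\qquad\omega=u^\top Wu,\qquad s=(\bar e_1+\bar e_2)/2 .
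\]
Then $g=a^2\omega$ and $\bar e_\ell=s+\sigma_\ell au$. By orthogonality, the squared norm of the parameters is $2Va^2+\omega^2+A$, where
\[
A=\|F_1\|^2+\|F_2\|^2+\|m\|^2+\|W'\|^2+2V\|s\|^2 .
\]
Equations (\ref{eq:split}) and (\ref{eq:leak}) give
\[
J_\lambda\ge L^*+c_1e^{-2g/N}+\lambda(2Va^2+\omega^2+A).
\]
Choose a constant $g_0\ge0$ with $C_1e^{-2g_0/N}\le c_1$, and compare this with (\ref{eq:upper}) at $g+g_0$. After dividing by $\lambda$,
\[
2Va^2+\omega^2+A\le\kappa(g+g_0)+R^*+o(1)=\kappa(g)+R^*+o(1).
\]
The last equality holds because $\kappa'(g)\to0$. Together with (\ref{eq:amgm}), this yields
\begin{equation}\label{eq:rest}
A\le R^*+o(1).
\end{equation}
It also yields $a,\omega=O(g^{1/3})$. Since $a^2\omega=g$, both are $\Theta(g^{1/3})$.

Finally, (\ref{eq:excess}) bounds both $\lambda\kappa(g)$ and $c_1e^{-2g/N}$ from above. So $g=\Theta(\log(1/\lambda))$, and $\|\delta\|=\Theta(\log^{1/3}(1/\lambda))$.

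\paragraph{Step 5: the limit points solve the reduced problem.}
By (\ref{eq:rest}), the quantities $F_\ell,m,W',s$ are bounded. We must check that the large term $\omega uu^\top$ contributes nothing to the constraints in the limit.

The vector $F_\ell^\top W\bar e_\ell$ is the average of the word columns of $Z_\ell$, so it is bounded. Expanding it gives
\begin{equation}\label{eq:rowmean}
(u^\top s+\sigma_\ell a)\,\omega F_\ell^\top u+F_\ell^\top W'(s+\sigma_\ell au)=O(1).
\end{equation}
Dividing by $a\to\infty$ shows that $F_\ell^\top u=O(1/\omega)$. Next,
\[
\Delta_0=2\delta^\top Wm+\lse(Z_1x^0)-\lse(Z_2x^0)
\]
is bounded. Hence $a(\omega\,u^\top m+u^\top W'm)=O(1)$, and so $u^\top m=O(1/\omega)$. Consequently
\[
F_\ell^\top W'F_\ell=F_\ell^\top WF_\ell+O(1/\omega)\to M_\ell,\qquad F_\ell^\top W'm=F_\ell^\top Wm+O(1/\omega)\to b_\ell .
\]
Every limit point of $(F_1,F_2,m,W')$ is therefore feasible for (\ref{eq:reduced}). By (\ref{eq:rest}) it is optimal, and $s\to0$.

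Along any subsequence on which $(F_1,F_2,m,W',u)$ converges, the limit of $u$ is orthogonal to the limits of $m$ and of the columns of $F_1,F_2$. Lemma~\ref{lem:cost}(1) then shows that $W'u\to0$. Dividing (\ref{eq:rowmean}) by $a$ once more gives $\omega F_\ell^\top u\to0$. This is part 3 of the theorem. Since $a=\Theta(\omega)$, it also gives $F_\ell^\top\delta\to0$. \qed

\section{PROOF OF THEOREM~\ref{thm:align}: ALIGNMENT}\label{app:align}

Write $\cT_P=\cT=(M,b)$ and $\cT_{P_\ell}=\cT_\ell=(M_\ell,b_\ell)$. By Lemma~\ref{lem:mono}, $\|\cT_\ell-\cT\|=O(\eta)$ when $\eta_0\le1$ is small enough. Constants in this section depend only on $P$ and $p_m$.

We first analyze an arbitrary solution $(F_1,F_2,m,W)$ of the reduced problem for $(\cT_1,\cT_2)$. Its norm is $O(1)$ by Lemma~\ref{lem:cost}.

\paragraph{Step 1: the shared weights are nearly optimal for each language.}
Let $r_\ell=r(F_\ell,m,W)$. Lemma~\ref{lem:cost} gives
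\[
\frac{r_1+r_2}{2}=R(\cT_1,\cT_2)\le r^*(\cT)+O(\eta^{2/3}),\qquad r_\ell\ge r^*(\cT_\ell)\ge r^*(\cT)-O(\eta^{2/3}).
\]
It follows that each language satisfies
\begin{equation}\label{eq:near}
r_\ell\le r^*(\cT)+O(\eta^{2/3})\le r^*(\cT_\ell)+O(\eta^{2/3}).
\end{equation}

\paragraph{Step 2: the shared weights determine the covariance.}
Define
\[
S=\tfrac12\big(WW^\top+W^\top W-mm^\top\big),
\]
which does not involve $F_1$ or $F_2$. Let $X$ be symmetric with $\|X\|=1$. For every $t$, the triple
\[
\big(e^{tX}F_\ell,\;e^{tX}m,\;e^{-tX}We^{-tX}\big)
\]
realizes $\cT_\ell$. Let $\psi(t)$ be its cost $r$. Direct differentiation gives $\psi'(0)=4\langle X,F_\ell F_\ell^\top-S\rangle$.

In an eigenbasis of $X$, the function $\psi$ is a nonnegative combination of exponentials $e^{\mu t}$ with $|\mu|\le4$. Hence $\psi''\le16e^4r_\ell=O(1)$ on $[-1,1]$. By (\ref{eq:near}), $\psi(t)\ge\psi(0)-O(\eta^{2/3})$ for all $t$. If $\eta>0$, Taylor's formula at $t=\pm\eta^{1/3}$ gives $|\psi'(0)|=O(\eta^{1/3})$. If $\eta=0$, then $\psi'(0)=0$. Since $X$ was arbitrary,
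\begin{equation}\label{eq:cov}
F_\ell F_\ell^\top=S+O(\eta^{1/3}),\qquad\ell=1,2 .
\end{equation}

\paragraph{Step 3: agreement spreads from the mask column.}
Recall that $b_\ell=F_\ell^\top Wm$ and $M_\ell=F_\ell^\top WF_\ell$. Combining these with (\ref{eq:cov}) gives, for every fixed $z$,
\begin{align*}
F_\ell\,b&=SWm+O(\eta^{1/3}),\\
F_\ell\,Mz&=SW\,F_\ell z+O(\eta^{1/3}\|z\|),\\
F_\ell\,M^\top z&=SW^\top F_\ell z+O(\eta^{1/3}\|z\|).
\end{align*}
The first line shows that $(F_1-F_2)b=O(\eta^{1/3})$. The other two show that this estimate passes from $z$ to $Mz$ and to $M^\top z$. The space $\cK_P$ has a basis obtained by applying finitely many products of $M$ and $M^\top$ to $b$. Therefore
\begin{equation}\label{eq:onK}
\|(F_1-F_2)\Pi_\cK\|=O(\eta^{1/3}).
\end{equation}

\paragraph{Step 4: using rigidity.}
If $P$ is rigid, then $\Pi_\cK M\Pi_\cK=M$ and $\Pi_\cK b=b$. The triple $(F_\ell\Pi_\cK,m,W)$ realizes the target $(\Pi_\cK M_\ell\Pi_\cK,\Pi_\cK b_\ell)$, which is within $O(\eta)$ of $\cT$. Its cost therefore satisfies
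\[
r_\ell-2\|F_\ell(I-\Pi_\cK)\|^2\ge r^*(\cT)-O(\eta^{2/3}).
\]
With (\ref{eq:near}) this gives $\|F_\ell(I-\Pi_\cK)\|=O(\eta^{1/3})$. With (\ref{eq:onK}) it gives $\|F_1-F_2\|=O(\eta^{1/3})$.

For the lower bound, note that $\cK_P\subseteq\R b+\range M+\range M^\top$. So $z\mapsto|b^\top z|+\|Mz\|+\|M^\top z\|$ is a norm on $\cK_P$. For small $\eta_0$ there is thus a constant $c_2>0$ such that, for $z\in\cK_P$,
\[
c_2\|z\|\le|b_\ell^\top z|+\|M_\ell z\|+\|M_\ell^\top z\|\le\|W\|\big(\|m\|+2\|F_\ell\|\big)\,\|F_\ell z\| .
\]

\paragraph{Step 5: returning to the network.}
By Theorem~\ref{thm:limit}, these estimates apply to every limit point of the minimizers of $J_\lambda$. For the network's value matrix, part 3 of that theorem gives $W(F_1-F_2)=W'(F_1-F_2)+o(1)$. Parts 1 and 2 follow.

For part 3, we have $E_1e_i-E_2e_j=2\delta+F_1e_i-F_2e_j$. Since $F_\ell^\top\delta\to0$,
\[
\|E_1e_i-E_2e_j\|^2=4\|\delta\|^2+\|F_1e_i-F_2e_j\|^2+o(1).
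\]
For $j=i$, the last norm is at most $C\eta^{1/3}+o(1)$. For $j\ne i$, full rigidity gives $e_i-e_j\in\cK_P$, so it is at least $\sqrt2/C-C\eta^{1/3}-o(1)$. Decreasing $\eta_0$ makes the second bound strictly larger than the first. \qed

\section{PROOF OF PROPOSITION~\ref{prop:generic}: RIGIDITY IS GENERIC}\label{app:generic}

Let $\Gamma(P)$ be the determinant, in a fixed basis of $\cH$, of the vectors
\[
b_P,\;M_Pb_P,\;\dots,\;M_P^{V-2}b_P .
\]
If $\Gamma(P)\ne0$, then $P$ is fully rigid. By Lemma~\ref{lem:mono}, $\Gamma$ is real-analytic on the connected set of languages. Its restriction to topic models is real-analytic in $\alpha$. A real-analytic function that is not identically zero on a connected open set vanishes only on a null set. So part 1, and part 2 for $v=1$, follow once we find one topic model with $v=1$ and $\Gamma\ne0$.

\paragraph{An example with $v=1$.}
Fix distinct positive numbers $D_1,\dots,D_V$, put $D=\diag(D_i)$, and let $\alpha_i=1/(\varepsilon D_i)$. Given visible counts $n_i=Nx_i$, a masked word equals $i$ with probability proportional to $\alpha_i+n_i$. Up to an additive constant, its true logits are therefore
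\[
\beta_i+\varepsilon ND_ix_i+O(\varepsilon^2),\qquad\beta_i=-\log D_i .
\]
The matrix $Z_\varepsilon=\Pi[\,\beta,\;\beta\one^\top+\varepsilon ND\,]$ reproduces the centered logits to within $O(\varepsilon^2)$. Its loss exceeds that of the true conditional distributions by $O(\varepsilon^4)$, so the same is true of the minimizer $Z_P$.

All the weights $q_P(x^j,i)$ stay bounded away from zero as $\varepsilon\to0$. By Pinsker's inequality, $Z_Px^j=Z_\varepsilon x^j+O(\varepsilon^2)$ for every $j$. Hence
\[
b_P\to\Pi\beta,\qquad M_P/(\varepsilon N)\to\Pi D\Pi .
\]
It suffices to show that the vectors $(\Pi D\Pi)^j\Pi\beta$ span $\cH$.

Suppose they do not. Since $\Pi D\Pi$ is symmetric, it has an eigenvector $z\in\cH\setminus\{0\}$ orthogonal to $\beta$. Then $Dz=\mu z+\gamma\one$ for some $\gamma$, where $\mu=z^\top Dz/\|z\|^2>0$. If $\gamma=0$, then $z$ has only one nonzero coordinate, which contradicts $z\in\cH$. So $\gamma\ne0$, no $D_i$ equals $\mu$, and $z_i=\gamma/(D_i-\mu)$. Using $\sum_iz_i=0$, we get
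\[
\beta^\top z=-\gamma\sum_i\frac{\log D_i-\log\mu}{D_i-\mu}\ne0,
\]
because every summand is positive. This contradiction shows that $\Gamma\ne0$ for small $\varepsilon$.

\paragraph{General $v$.}
The weights $q_P(x,i)$ are unchanged when we permute words within topics in the label alone, or in the input alone. By uniqueness, the rows of $Z_P$ are equal within each topic, and so are its word columns. On such matrices, $\cL_P$ equals the loss of the model with $v=1$ and the same $\alpha$, plus a constant.

Let $(M^\circ,b^\circ)$ be the target of that model, and let $Y:\R^T\to\R^V$ repeat each coordinate $v$ times. Then $b_P=Yb^\circ$ and $M_P=YM^\circ Y^\top$, so
\[
M_P^jb_P=v^j\,Y(M^\circ)^jb^\circ .
\]
For almost every $\alpha$, these vectors span the space of centered vectors that are constant on topics. That space contains $b_P$ and the ranges of $M_P$ and $M_P^\top$. It therefore equals $\cK_P$, and $P$ is rigid. \qed

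\section{PROOF OF THEOREM~\ref{thm:frozen}: SEPARATION}\label{app:frozen}

With $W=I$, the logits are linear in the Gram matrix of $[\,m,E_1,E_2\,]$. Up to a constant, the penalty is $\lambda$ times its trace. Since $d\ge2V+1$, this Gram matrix ranges over the whole positive semidefinite cone, so the problem is convex in it.

The function $\lse$ is strictly convex modulo addition of a constant to all coordinates. Averaging the Gram matrices of two minimizers thus shows that, on every input of positive weight, their logits differ by a constant. On the input $x^j$ in language 2, the centered logits of language 1 are
\[
F_1^\top\big((N-1)m+E_2e_j\big)/N .
\]
Subtracting the average over $j\in[V]$ shows that all minimizers have the same matrix $F_1^\top F_2$.

Permuting the columns of $E_1$ by a symmetry of $P_1$ leaves $J_\lambda$ unchanged, and it permutes the rows of $F_1^\top F_2$. By transitivity, all rows of this matrix are equal. They sum to zero because $F_1\one=0$. Hence $F_1^\top F_2=0$. \qed

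\paragraph{The symmetric topic model has $M_P\ne0$.}
Transitivity forces $b_P=y_P=0$, so $M_P=0$ would imply $Z_P=0$. The derivative of $\cL_P$ at $0$ in the direction $[\,0,\Pi\,]$ is
\[
-(N-1)\,p_m(1-p_m)\,\big(\Pr[w_1=w_2]-1/V\big),
\]
where $w_1,w_2$ are the first two words of a document. The probability exceeds $1/V$, because the topic proportions are almost surely nonuniform. So the derivative is negative and $Z_P\ne0$.

\section{PROOF OF THEOREM~\ref{thm:deep}: ALIGNMENT AT ANY DEPTH}\label{app:deep}

\paragraph{Part 1.}
A next-word predictor defines a distribution $\hat P$ on $[V]^N$, and its loss is $-\sum_wP(w)\log\hat P(w)$. So $\min G$ is a minimum of affine functions of $P$. It is finite and concave on the open simplex, and hence differentiable almost everywhere.

The vector $-\log\hat P$ of any minimizer is a supergradient of $\min G$. At a point of differentiability, the vectors of any two minimizers therefore differ by a multiple of the all-ones vector. Both distributions sum to one, so they are equal. They have full support, so all their next-word predictions are equal as well.

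\paragraph{Part 2.}
The multilingual objective is an average of $k$ values of $G$. It attains $\min G$ when every language uses the same minimizer of $G$. At any global minimizer, therefore, each tuple $(\theta,B,c,E_\ell,U_\ell)$ minimizes $G$ over \emph{all} its arguments, including the shared ones.

By Assumption~\ref{as:unique}, all the languages make the same predictions $f(x)$. They thus have the same residuals
\[\xi(x)=\sum_iq(x,i)\,\big(f(x)-e_i\big)\in\cH .
\]
The function $G$ is smooth in $U_\ell$, $B$ and $c$. Writing $\phi_\ell(x)=\phi(\theta,E_\ell;x)$, stationarity gives
\begin{align}
2k\lambda\,U_\ell&=-\textstyle\sum_xh_\ell(x)\,\xi(x)^\top,\label{eq:sU}\\
2\lambda\,B&=-U_\ell\textstyle\sum_x\xi(x)\,\phi_\ell(x)^\top,\label{eq:sB}\\
2\lambda\,c&=-U_\ell\textstyle\sum_x\xi(x).\label{eq:sc}
\end{align}
Multiply (\ref{eq:sB}) by $B^\top$ and (\ref{eq:sc}) by $c^\top$, add the results, and use (\ref{eq:sU}). This gives
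\[
2\lambda(BB^\top+cc^\top)=-U_\ell\sum_x\xi(x)\,h_\ell(x)^\top=2k\lambda\,U_\ell U_\ell^\top .
\]
So $U_\ell U_\ell^\top=S$, and $\range U_\ell=\range S$.

Equation (\ref{eq:sU}) also shows that $U_\ell\one=0$. The logits $U_\ell^\top h_\ell(x)$ are therefore centered, so they equal $z(x)=\Pi\log f(x)$ in every language. Multiplying (\ref{eq:sU}) by $U_\ell^\top$ gives
\[
2k\lambda\,U_\ell^\top U_\ell=-\sum_xz(x)\,\xi(x)^\top,
\]
which does not depend on $\ell$. Hence $Q_\ell(U_1y)=U_\ell y$, for $y\in\R^V$, defines an orthogonal map of $\range S$.

This map satisfies $Q_\ell SQ_\ell^\top=U_\ell U_\ell^\top=S$, and (\ref{eq:sc}) gives $Q_\ell c=c$. Finally, both $h_\ell(x)$ and $h_1(x)$ lie in $\range[\,B,c\,]=\range S$, and
\[
U_\ell^\top h_\ell(x)=z(x)=U_1^\top h_1(x)=U_\ell^\top Q_\ell h_1(x).
\]
Since $U_\ell^\top$ is injective on $\range S$, we conclude that $h_\ell(x)=Q_\ell h_1(x)$.

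\paragraph{Part 3.}
For every $j\ge0$ we have $Q_\ell S^jc=S^jQ_\ell c=S^jc$. If these vectors span $\range S$, then $Q_\ell$ is the identity. \qed

\end{document}
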